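# How Many Warps Does a Template Need? Exact Rates for Modality-Constrained Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density with $M$ modes can be written as a template composed with one warping function. Dasgupta, Pati, Jermyn and Srivastava (2018) estimate such a density by truncating the Fourier series of the square-root slope of the warp. We ask whether one warp is still enough after this truncation, and determine how many are needed. For densities of smoothness $\beta>2$, a composition of $L$ warps of degree $J$ has worst-case approximation error $J^{-s+o(1)}$. Here $s=\min(\beta,5L/2)$ for the piecewise linear template, and $s=\min(\beta,7L/2)$ for a smooth template with nondegenerate extrema. Under mild regularity conditions, no template improves on $7L/2$. For both templates, the maximum likelihood estimate has squared Hellinger error $n^{-2s/(2s+1)+o(1)}$, and no data-driven choice of $J$ does better. In particular, one warp of the piecewise linear template converges at the rate $n^{-5/6+o(1)}$ at every sufficiently smooth density in our class that has a nondegenerate mode.

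## 1 Introduction

Knowledge of the number of modes is a common form of prior information in density estimation. An estimator that respects it produces no spurious bumps. One would like to enforce the constraint without giving up the accuracy that smoothness of the density makes possible.

The subject begins with Grenander (1956). Cheng, Gasser and Hall (1999) obtain a unimodal estimate by applying a sequence of transformations to a template. Wheeler, Dunson and Herring (2017) handle several extrema with splines, and Arias-Castro and Jiang (2022) use dynamic programming.

Our starting point is the method of Dasgupta et al. (2018, 2021). Warps act transitively on densities with given ratios of critical heights, so a single warp of a piecewise linear template reaches every such density. The warp $\gamma$ is represented by finitely many basis coefficients through its square-root slope function (SRSF) $\sqrt{\gamma'}$. Theorem 2 of the 2018 paper asserts the classical rate for every smoothness $\beta$. Its proof treats the SRSF as if it were as smooth as the density. Price, Pati and Ning (2025) carry the method over to regression with smoother templates, and analyze it when the true warp has finitely many nonzero coefficients.

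Compositions have been studied for other purposes. Celledoni et al. (2022) prove universal approximation results for compositions of elementary diffeomorphisms. Yeon (2025) and Yeon, Damelin and Werman (2026) approximate $|x|$ and other cusps exponentially fast by composite polynomials of growing depth. We need the exact order at each fixed depth, with monotone layers, uniformly over a smoothness class. To our knowledge this was not known even for one layer.

### 1.1 Summary of results

We compose the template with $L$ warps, each having a trigonometric polynomial of degree $J$ as its SRSF. This uses $2LJ$ coefficients and preserves the number of modes. The original method is the case $L=1$.

First, there are two local obstructions (Theorem 1). A corner of the template limits the approximation order to $5L/2$ at every density with a nondegenerate extremum. The SRSF itself limits the worst-case order to $7L/2$, for any admissible template. It follows that the rate asserted in the 2018 paper fails for the Fourier basis when $\beta>5/2$.

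Second, there are no further obstructions (Theorem 2). This holds uniformly, although the derivative of a density in the class may nearly vanish at arbitrarily many points.

Third, these orders give the exact rate exponent of maximum likelihood (Theorem 3). The minimax exponent is attained if and only if
$$L\ge 2\beta/5\quad\text{(piecewise linear template)},\qquad L\ge 2\beta/7\quad\text{(Morse template, defined below)}.$$

### 1.2 Overview

Section 2 defines the model and proves the lower bounds. Section 3 shows how to divide the approximation among $L$ warps. Section 4 gives the convergence rates, and Section 5 discusses limitations. The appendices contain the two longer proofs.

## 2 A Geometric Obstruction to Warping

Densities on $[0,1]$ are extended with period one. A *warp* is a nondecreasing $C^1$ function with $\gamma(0)=0$ and $\gamma(x+1)=\gamma(x)+1$. Fix integers $M,L\ge1$ and numbers $\beta>2$ and $B$. Let $\mathcal P$ be the set of densities $p$ satisfying the following conditions.

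- **Assumption 1.** The periodic extension of $p$ has Hölder norm of order $\beta$ at most $B$, and $p\ge1/B$.
- **Assumption 2.** There are points $0=b_0<\dots<b_{2M}=1$ such that $(-1)^jp$ is strictly increasing on each *arc* $[b_j,b_{j+1}]$.
- **Assumption 3.** $|p(b_{j+1})-p(b_j)|\ge1/B$ for all $j$.

Periodicity and positivity ensure that the effects found below are not boundary effects. Fix a positive, periodic $C^\infty$ density $p_*$ satisfying Assumption 2 and equal to $p_*(x_*)+(x-x_*)^3/3$ near an interior point $x_*$ of its first arc. We take $B$ large enough that $p_*$ satisfies the assumptions with $B/2$ in place of $B$.

Let $a_j=j/(2M)$. Let $\Lambda$ be the set of height vectors $h=(h_0,\dots,h_{2M})$ with
$$h_{2M}=h_0,\qquad \frac1{2B}\le h_j\le2B,\qquad(-1)^j(h_{j+1}-h_j)\ge\frac1{2B}.$$
A *template* is a family $(g_h)_{h\in\Lambda}$ of periodic functions, monotone on each $[a_j,a_{j+1}]$, with $g_h(a_j)=h_j$ and $g_{ch}=cg_h$ whenever $h,ch\in\Lambda$.

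- It is *admissible* if $g_h(x)$ is Lipschitz in $(h,x)$ and, outside any neighborhood of the $a_j$, $|g_h'|$ is bounded below almost everywhere, uniformly in $h$.
- The *linear template* interpolates the heights linearly.
- A *Morse template* is $C^\infty$ in $(h,x)$, has no critical points except the $a_j$, and has $g_h''(a_j)\ne0$.

The last two are admissible, as is the cubic Hermite template of Price et al. (2025). To obtain a Morse template, take $g_h'(x)=\sin(2\pi Mx)\{ch_1+\sum_jc_j(h)\varphi_j(x)\}$. Here $c>0$ is small, $\varphi_j$ is a smooth bump in $(a_j,a_{j+1})$, and $c_j(h)>0$ is chosen to match the increment $h_{j+1}-h_j$.

Let $\Gamma_J$ consist of the warps $\int_0^xq^2$, where $q$ is a real trigonometric polynomial of degree at most $J$ with $\|q\|_2=1$. This is the family produced by the exponential map of Dasgupta et al. from $2J$ Fourier coefficients. Define
$$\mathcal F_J=\Big\{f=g_h\circ\gamma_L\circ\dots\circ\gamma_1:\ h\in\Lambda,\ \gamma_l\in\Gamma_J,\ \int_0^1f=1\Big\},\qquad d_J(p)=\inf_{f\in\mathcal F_J}\|f-p\|_2 .$$
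The normalizing constant has been absorbed into $h$. Constants in $\lesssim$ and $\asymp$ may depend on $M,L,\beta,B$, the template and fixed auxiliary exponents. They are uniform over $\mathcal P$, except in statements about a fixed density.

**Theorem 1.**

(a) *For the linear template, every $p\in\mathcal P$ with $p''(b_j)\ne0$ for some $j$ satisfies $d_J(p)\ge J^{-5L/2-o(1)}$.*

(b) *For every admissible template, $\sup_{p\in\mathcal P}d_J(p)\ge J^{-7L/2-o(1)}$.*

Part (a) is related to the slow polynomial approximation of $|x|$ (Bernstein, 1914), and part (b) to the limited regularity of square roots (Glaeser, 1963).

*Proof.* Let $\gamma=\gamma_L\circ\dots\circ\gamma_1$ with $\gamma_l'=q_l^2$. Then $\gamma'=Q^2$, where
$$Q=\prod_{l=1}^Lq_l\circ\gamma_{l-1}\circ\dots\circ\gamma_1$$
is entire and real on $\mathbb R$. On the strip $|\operatorname{Im}z|\le1/J$, Cauchy–Schwarz gives $|q_l(z)|^2\le C_0J$ with $C_0=3e^{4\pi}$. Hence $|\operatorname{Im}\gamma_l(z)|\le C_0J|\operatorname{Im}z|$ there. Iterating,
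$$|Q(z)|^2\le(C_0J)^L\qquad\text{for }|\operatorname{Im}z|\le(C_0J)^{-L}.\tag{1}$$

Fix $\eta>0$ and put $\delta=J^{-L-\eta}$. In case (a), let $k=2$, $x_0=b_j$ and $p_J=p$. In case (b), let $k=3$, $x_0=x_*$ and $p_J=p_*+\delta^2\kappa(\cdot-x_*)$. Here $\kappa$ is smooth and odd, has small support, and equals the identity near $0$. Then $p_J\in\mathcal P$ for large $J$. In both cases $\delta^{-k}\{p_J(x_0+\delta t)-p_J(x_0)\}$ converges locally uniformly to a polynomial $F(t)$, with
$$F'(t)=p''(b_j)\,t\ \text{ in (a)},\qquad F'(t)=1+t^2\ \text{ in (b)}.$$

Since $\eta$ is arbitrary, it suffices to rule out a subsequence of densities $f_J=g_h\circ\gamma\in\mathcal F_J$ with $\|f_J-p_J\|_2=o(\delta^{k+1/2})$. Suppose that one exists. The difference $f_J-p_J$ has integral zero and Lipschitz constant $O(J^L)$, so
$$\|f_J-p_J\|_\infty^2\lesssim J^L\|f_J-p_J\|_1\to0.\tag{2}$$
Any limit of the turning points of $f_J$ cuts $[0,1]$ into at most $2M$ intervals on which the limiting density is monotone. The turning points and heights of $f_J$ therefore converge to those of the limiting density.

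Consequently, a fixed neighborhood $U$ of $x_0$ contains at most one turning point of $f_J$, and $|g_h'|\asymp1$ almost everywhere on $\gamma(U)$. In case (b) the latter holds because $\gamma(U)$ stays away from the $a_j$. Pass to a subsequence along which the turning point in $U$, if there is one, converges in the coordinate $t$ to some $t_0\in[-\infty,\infty]$.

Set
$$F_J(t)=\delta^{-k}\{f_J(x_0+\delta t)-p_J(x_0)\},\qquad Q_J(t)=\delta^{(1-k)/2}Q(x_0+\delta t).$$
Then $F_J\to F$ in $L^2_{\rm loc}$, and by monotonicity the convergence is pointwise away from $t_0$. For every interval $[t_1,t_2]$ not containing $t_0$,
$$\int_{t_1}^{t_2}Q_J^2\asymp|F_J(t_2)-F_J(t_1)|\longrightarrow|F(t_2)-F(t_1)|,\tag{3}$$
with constants independent of the interval.

By (1), $Q_J$ is bounded by a power of $J$ on a disc of radius $C_0^{-L}J^\eta$. Cauchy's estimates show that it differs by $o(1)$, locally uniformly, from its Taylor polynomial of a sufficiently large fixed degree. By (3) these polynomials form a bounded sequence. A subsequence converges to a real polynomial $S$, and (3) gives $S^2\asymp|F'|$ on $\mathbb R$.

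In case (a) this forces $\deg S=1/2$. In case (b) it forces $S$ to have degree one and no real zero. Both are impossible. ∎

**Remark 1.** Part (a) also holds in the exact setting of Dasgupta et al. (2018). There $L=1$, the heights are not confined to $\Lambda$, the density vanishes at the boundary, and the loss is the Hellinger distance $H(f,p)=\|\sqrt f-\sqrt p\|_2$. Let $p\in C^2[0,1]$ have $M$ modes, one of them nondegenerate, and suppose that $H(f_J,p)=o(\delta^{5/2})$. The Lipschitz constant of $f_J$ is $O(J\|f_J\|_\infty)$, so (2) becomes
$$\|f_J-p\|_\infty^2\lesssim J\,(1+\|f_J-p\|_\infty)\,H(f_J,p).$$
Thus $f_J\to p$ uniformly and $\|f_J-p\|_2\lesssim H(f_J,p)$. The rest of the proof is unchanged.

With the prescribed choice $J\asymp n^{1/(2\beta+1)}$, every element of the Fourier sieve is therefore at Hellinger distance at least $n^{-(5/2)/(2\beta+1)-o(1)}$ from $p$. This contradicts Theorem 2 of that paper when $\beta>5/2$.

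## 3 Representation of Densities by Composed Warps

From now on the template is linear or Morse. Put
$$s=\min(\beta,5L/2)\ \text{ for the linear template},\qquad s=\min(\beta,7L/2)\ \text{ for a Morse template}.$$

**Theorem 2.** *We have $\sup_{p\in\mathcal P}d_J(p)=J^{-s+o(1)}$. If the template is Morse and $p\in\mathcal P$ is a fixed density with $|p'|+|p''|>0$ everywhere, then $d_J(p)\le J^{-\beta+o(1)}$ for every $L\ge1$.*

The inner warps will magnify the places where the SRSF is nearly singular. They share a limited budget, because every warp maps the unit interval onto itself. We first describe what this budget allows, and then show that it is enough for every $p\in\mathcal P$.

### 3.1 Factorization of Warping Functions

Let $N$ be a large integer. A *marking* is a nonempty finite family of points $x_k$ with weights $W_k$ such that
$$1\le W_k\le N,\qquad\sum_kW_k\lesssim N\log N.$$
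Each inner warp will magnify a neighborhood of $x_k$ by a factor of about $W_k$. For $1\le l\le L$, define
$$D_{k,l}(x)=\big\{\sin^2\pi(x-x_k)+N^{-2}W_k^{2-2l}\big\}^{1/2},\qquad\nu_l=N+\max_k\frac1{D_{k,l}}.$$
Then $\nu_1\le\dots\le\nu_L\le2N^L$, and each $1/\nu_l$ is $\pi$-Lipschitz.

Write $X\lessapprox Y$ for $X\le C(\log N)^CY$. A smooth function $f$, depending on $N$ and satisfying $0\le f\le N^{O(1)}$, is *$\nu$-regular* if
$$|f^{(m)}|\lessapprox(f+N^{-A})\,\nu^m\qquad\text{for all }m\ge1,\ A>0,$$
where the constants may depend on $m$ and $A$. By the Leibniz and Faà di Bruno formulas, regularity is preserved by:

- sums of $N^{O(1)}$ uniformly regular terms;
- products of a bounded number of factors;
- real powers, provided $f\ge N^{-O(1)}$, in which case the term $N^{-A}$ can also be dropped.

**Lemma 1.** *Let $\gamma$ be a warp whose derivative is $\nu_L$-regular for some marking, and fix $A,\eta>0$. For large $N$ and all $J\ge N^{1+\eta}$, there are diffeomorphisms $\gamma_1,\dots,\gamma_L\in\Gamma_J$ with*
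$$\|\gamma-\gamma_L\circ\dots\circ\gamma_1\|_\infty\le N^{-A}.$$

The coordinates used in the proof are weighted, many-point versions of the sinh transformation from spectral methods (Tee and Trefethen, 2006).

*Proof.* After mixing $\gamma$ with the identity, we may assume that $\gamma'\ge N^{-A-1}$. Put $\mu_0=1$ and
$$\mu_l=1+\frac1N\sum_k\frac{W_k}{D_{k,l}},\qquad1\le l<L.$$
The first derivative of $D_{k,l}^2$ is $O(D_{k,l})$, and its higher derivatives are bounded. Hence $D_{k,l}^2$ is $\nu_l$-regular, and so is $\mu_l$. Moreover $Z_l=\int_0^1\mu_l\lesssim\log^2N$.

The key inequality is
$$\nu_l\le2N\mu_{l-1},\qquad1\le l\le L.\tag{4}$$
For $l=1$ it follows from $D_{k,1}\ge1/N$. For $l\ge2$ it follows from $D_{k,l-1}\le W_kD_{k,l}$.

Let $\psi_l=Z_l^{-1}\int_0^x\mu_l$ for $l<L$, and let $\psi_L=\gamma$. Then $\gamma$ is the composition of the $L$ warps $\psi_l\circ\psi_{l-1}^{-1}$. The SRSF of the $l$th warp is $S_l\circ\psi_{l-1}^{-1}$, where $S_l=(\psi_l'/\psi_{l-1}')^{1/2}$. Both $S_l$ and $1/\psi_{l-1}'$ are $\nu_l$-regular, and $N^{-C}\le S_l\le N^C$ for a fixed $C$. By (4), the $m$th derivative of this SRSF is bounded by
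$$\Big|\Big(\frac1{\psi_{l-1}'}\frac d{dx}\Big)^mS_l\Big|\lessapprox S_l\Big(\frac{\nu_l}{\psi_{l-1}'}\Big)^m\lessapprox N^{C+m}.$$

Its Fourier partial sum of degree $\lceil N^{1+\eta}\rceil$ therefore has uniform error $\lessapprox N^{C+1+\eta-\eta m}$. Taking $m$ large makes this smaller than any prescribed power of $N$. The partial sum is then positive, and after normalization in $L^2$ it defines $\gamma_l\in\Gamma_J$. All the warps involved have Lipschitz constants $O(N^{2C})$, so composition enlarges the errors by only a fixed power of $N$. ∎

### 3.2 Regularization of the Density

We use explicit cutoffs. Let $\zeta(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. Put
$$\theta(t)=\zeta(1-|t|),\qquad\chi(t)=\zeta(|t|-1),\qquad\phi(t)=\theta'(2t-1).$$
The integer translates of $\theta$ sum to one, and $\phi$ has support $[0,1]$ and integral zero. We have $|\zeta^{(m)}|\le C_m\zeta\{1+\log(1/\zeta)\}^{2m}$. Hence a translate of $\theta(\cdot/\delta)$ or $\chi(\cdot/\delta)$ is $\nu$-regular if $\nu\gtrsim1/\delta$ wherever it is not locally constant.

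**Lemma 2.** *For $p\in\mathcal P$ and large $N$, there exist a marking, a set $\mathcal K\subset\{0,\dots,N-1\}$ of size $\asymp N$, and a density $\tilde p$ with*
$$\|\tilde p-p\|_2^2\lesssim N^{-2s}\log N,\qquad\|\tilde p-p\|_\infty\lesssim N^{-2},$$
*such that the following holds. Every function*
$$\tilde p(x)+\rho\sum_{k\in\mathcal K}\xi_k\phi(Nx-k),\qquad\xi_k=\pm1,\quad0\le\rho\le\frac1{N\log N},\tag{5}$$
*equals $g_h\circ\gamma$, where $h_j=\tilde p(b_j)$ and $\gamma'$ is $\nu_L$-regular, uniformly in $p,\rho,\xi$. For the fixed densities in the second part of Theorem 2, $s$ can be replaced by $\beta$.*

The proof is in Appendix A. The perturbations in (5) are needed for the lower bound in Section 4.

Apply Lemma 1 to these warps, and rescale $h$ to restore unit integral. The rescaled vector remains in $\Lambda$. Thus, for all fixed $A,\eta>0$ and large $N$,
$$\text{every density (5) is within }N^{-A}\text{ of }\mathcal F_J\text{ in }\|\cdot\|_\infty\text{ whenever }J\ge N^{1+\eta}.\tag{6}$$

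*Proof of Theorem 2.* The upper bounds follow from Lemma 2 and (6), with $\rho=0$ and $N=\lfloor J^{1/(1+\eta)}\rfloor$. Given Theorem 1, it remains to prove the lower bound $J^{-\beta-o(1)}$.

The map from heights and SRSF coefficients to $f$ is $O(J^L)$-Lipschitz into $\|\cdot\|_\infty$. Hence the covering numbers satisfy
$$\log\mathcal N(\mathcal F_J,\|\cdot\|_\infty,\varepsilon)\lesssim J\log(2J/\varepsilon),\qquad0<\varepsilon\le1.\tag{7}$$
Now add $cK^{-\beta}\sum_k\pm\phi(Kx-k)$ to $p_*$ on an interval where $p_*'$ is bounded below. The Varshamov–Gilbert lemma gives $e^{c'K}$ members of $\mathcal P$ with mutual $L^2$ distances $\gtrsim K^{-\beta}$. For $K=\lceil J\log^2J\rceil$, (7) shows that one of them is at distance $\gtrsim K^{-\beta}$ from $\mathcal F_J$. ∎

## 4 Asymptotic Convergence Results

Let $X_1,\dots,X_n$ be independent with density $p\in\mathcal P$, and put $\ell_n(f)=\sum_i\log f(X_i)$. Let $\hat p_J$ be any maximizer of $\ell_n$ over the compact set $\mathcal F_J$. Values of $J$ for which this set is empty are ignored. Let $\hat J$ maximize $\ell_n(\hat p_J)-J\log^2n$ over $1\le J\le n$. This choice does not use $\beta$.

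**Theorem 3.**

(a) $\displaystyle\sup_{p\in\mathcal P}E_pH^2(\hat p_{\hat J},p)\le n^{-2s/(2s+1)+o(1)}$.

(b) *For every $\varepsilon>0$,*
$$\sup_{p\in\mathcal P}P_p\Big(\inf_{J\ge1}H^2(\hat p_J,p)\ge n^{-2s/(2s+1)-\varepsilon}\Big)\longrightarrow1.$$

(c) *For the linear template with $\beta\ge5L/2$, the probability in (b) tends to one at every fixed $p\in\mathcal P$ with $p''(b_j)\ne0$ for some $j$. The exact rate at each such density is therefore $n^{-5L/(5L+1)+o(1)}$.*

The proof is in Appendix B. The infimum in (b) is inside the probability, so the bound covers AIC, cross-validation, and an oracle that knows $p$. For small $J$ it comes from the approximation error. For large $J$ we show that the sieve can fit more noise than is compatible with being close to $p$.

The minimax rate over $\mathcal P$ is the classical $n^{-2\beta/(2\beta+1)}$. The usual lower bound (Tsybakov, 2009, Chapter 2) applies to the perturbations of $p_*$ used above. Theorem 3 therefore gives the necessary and sufficient depths stated in Section 1.1.

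## 5 Discussion

Before truncation, all templates are equivalent and a composition of warps is just another warp. After truncation, both choices affect the rate. Replacing the linear template by a Morse template restores the classical exponent at each density without degenerate critical points, even with one warp. Uniform optimality beyond $\beta=7/2$ requires a sequence of transformations, the device used by Cheng et al. (1999). Its length depends only on $\beta$.

We have determined exponents, and not the subpolynomial factors. The upper bounds assume that the density is periodic and bounded below, and the estimator confines its heights to a compact set. For admissible templates that are neither linear nor Morse, we have proved only the approximation lower bound of Theorem 1(b). Finally, the results concern global maximizers of the likelihood. We have not studied their computation or run simulations.

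## Appendix A: Proof of Lemma 2

Put $u=p'$, $\alpha=\beta-1$ and $r=\lceil\alpha\rceil-1\ge1$. Let $\Pi(x)=\pm\prod_{j<2M}\sin\pi(x-b_j)$, with the sign chosen so that $u\Pi\ge0$, and let $e=\operatorname{sign}\Pi$. The arcs have length at least $B^{-2}$, so
$$|u(x)|\lesssim|\Pi(x)|\asymp\operatorname{dist}(x,\{b_j\}).$$
We construct a nonnegative function $v$ and take $\tilde p$ to be the primitive of $ev$ with unit integral. We preserve local integrals so that errors do not accumulate, as is customary in monotone approximation (DeVore, 1977).

### A.1 Local polynomials

For $i$ modulo $N$, let $\theta_i(x)=\theta(Nx-i)$ and $I_i=[(i-3)/N,(i+3)/N]$. Call $i$ *critical* if $I_i$ contains some $b_j$. There are $O(1)$ critical indices.

If $i$ is not critical, put $\omega_i=1$. Add a multiple of $N^{-\alpha}$ to the Taylor polynomial of degree $r$ of $|u|$ at $i/N$. This gives a polynomial $T_i$ with $0<T_i-|u|\lesssim N^{-\alpha}$ on $I_i$. Set $P_i=c_iT_i$, where $c_i\in(0,1]$ is chosen so that $\int\theta_iP_i=\int\theta_i|u|$. Equivalence of norms on polynomials gives
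$$(1-c_i)\sup_{I_i}T_i\lesssim N\int\theta_i(T_i-|u|)\lesssim N^{-\alpha}.$$

If $I_i$ contains $b_j$, put $\omega_i=|x-b_j|$. Since $u(b_j)=0$, Taylor expansion at $b_j$ shows that $|u|/\omega_i$ is within $O(N^{1-\alpha})$ of a polynomial with bounded coefficients. Add a multiple of $N^{1-\alpha}$ to make this polynomial positive on $I_i$, and call the result $P_i$.

In both cases $\deg P_i\le r$, and
$$P_i>0,\qquad\big|\omega_iP_i-|u|\big|\lesssim N^{-\alpha}\qquad\text{on }I_i.\tag{8}$$
Start with $v=\sum_i\theta_i\omega_iP_i$. In the integral of $ev-u$ over $[0,x]$, all but $O(1)$ indices contribute zero. Therefore
$$\sup_{0\le x\le1}\Big|\int_0^x(ev-u)\Big|\lesssim N^{-\beta}.\tag{9}$$

### A.2 The marking

A complex root $z$ of $P_i$ is *close* if $|z-i/N|\le2/N$. Call $i$ *singular* if $P_i$ has a close root. Since $P_i>0$ on $I_i$, close roots are nonreal and occur in conjugate pairs. Singular indices therefore exist only if $r\ge2$, that is, if $\beta>3$.

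**Lemma 3.** *The singular indices can be given weights $W_i\in[1,N]$ with $\sum_iW_i\lesssim N\log N$ such that, for every close root $z$ of $P_i$,*
$$P_i(x)\lesssim(W_i/N)^{\beta-3}|x-z|^2\qquad\text{on }I_i.\tag{10}$$

*Proof.* Interpolation at $z$ and $\bar z$, together with the Hermite–Genocchi formula, gives
$$P_i(x)\le\tfrac12|x-z|^2\max_{y\in\mathbb C,\ |y-i/N|\le3/N}|P_i''(y)|,\qquad x\in I_i.\tag{11}$$
For critical $i$ the maximum is bounded, and we take $W_i=N$.

For the other singular indices, let $E_i=\sup_{I_i}P_i$. The maximum in (11) is $O(N^2E_i)$. Also, (11) and the definition of $P_i$ give
$$E_i\lesssim\max_{2\le m\le r}N^{-m}|u^{(m)}(i/N)|\lesssim N^{-2}.\tag{12}$$
Put $W_i^*=(N^\alpha E_i)^{1/(\alpha-2)}\lesssim N$, and let $W_i$ be the point of $[1,N]$ nearest to $W_i^*$. Since $N^2E_i=(W_i^*/N)^{\beta-3}$, (10) holds.

It remains to show that, for $1\le W\lesssim N$, only $O(N/W)$ indices have $W\le W_i^*<2W$. Summing over dyadic $W$ then bounds $\sum_iW_i$.

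Let $E=W^{\alpha-2}N^{-\alpha}$. By (8) and (12), each such index satisfies
$$|u(i/N)|\lesssim E,\qquad|u^{(m)}(i/N)|\ge V_m:=cEN^m\quad\text{for some }m\in\{2,\dots,r\}.$$
Fix $m$, and consider the corresponding points $i/N$ in a window of length $c_1W/N$. On this window, $u^{(m)}$ differs from a polynomial $T$ of degree at most $r$ by at most
$$C(c_1W/N)^{\alpha-m}\le Cc_1^{\alpha-m}EN^m\le V_m/8,$$
provided $c_1$ is small.

Keep every $K$th point, where $K$ is a large constant, and split the retained points into consecutive groups of $m+1$. By the mean value theorem for divided differences, the span of each complete group contains a point where $|u^{(m)}|\le CE(N/K)^m\le V_m/2$. It also contains points where $|u^{(m)}|\ge V_m$. Hence $T$ is nonconstant and $|T|$ takes the value $3V_m/4$ in each span. There are thus at most $2r$ complete groups. Each of the $O(N/W)$ windows therefore contains $O(1)$ indices. ∎

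Mark the real part of each close root of $P_i$ with weight $W_i$, and mark each $b_j$ with weight $N$. By Lemma 3 this is a marking. Write $\nu=\nu_L$ and $\delta_i=N^{-1}W_i^{1-L}$. By (8) and (10),
$$|u|\lesssim N^{-2}\quad\text{on }I_i\text{ for every singular }i.\tag{13}$$

### A.3 Moving mass away from the roots

Take in turn each close root $z$ of each $P_i$ with $|\operatorname{Im}z|<\delta_i$, and write $x_z=\operatorname{Re}z$. Multiply the $i$th term of $v$ by $\chi((x-x_z)/\delta_i)$. By (10), the mass removed is $O((W_i/N)^{\beta-3}\delta_i^3)$. It lies within $2\delta_i$ of $x_z$, in at most two arcs.

Return the mass taken from each arc by adding a bump $c|\Pi(x)|\theta(2(x-y)/\delta_i)$. Choose $y$ so that the support lies in that same arc and within $3\delta_i$ of $x_z$. The bump with $c=1$ has integral $\gtrsim\delta_i^2$, so $c\lesssim1$.

Each operation changes $\int_0^xev$ only within $3\delta_i$ of $x_z$, and by at most the mass moved. These neighborhoods have bounded overlap because $\delta_i\le1/N$. The total change is therefore $O(N^{-3})$ uniformly, and its squared $L^2$ norm is at most a constant times
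$$\sum_i(W_i/N)^{2\beta-6}\delta_i^7=N^{-2\beta-1}\sum_iW_i^{1+2\beta-7L}\lesssim N^{-\min(2\beta,7L)}\log N.\tag{14}$$
If $p$ is fixed and $|p'|+|p''|>0$, then (13) and the mean value theorem exclude singular indices for large $N$. The error (14) is then absent.

We claim that $w=v/|\Pi|$ is now bounded and $\nu$-regular. On the support of the modified $i$th term, every root $z$ of $P_i$ satisfies $|x-z|^{-1}\lesssim\nu(x)$. For a root that is not close, this follows from $|x-z|\ge1/N$. For a close root, it follows from $|x-z|\gtrsim|x-x_z|+\delta_i$. Factoring $P_i$ gives $|P_i^{(m)}|\lesssim P_i\nu^m$ there.

The factor $\omega_i/|\Pi|$ is smooth and of order one for critical $i$. For other $i$ it is $N$-regular on the support of $\theta_i$, where $|\Pi|\gtrsim1/N$. The cutoffs vary only on scales allowed by $\nu$. This proves regularity. Boundedness follows from (8), from $|u|\lesssim|\Pi|$, and from $P_i\lesssim1$ for critical $i$.

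Next add $N^{-\beta}$ to $w$. By (9), $\int_0^1ev=O(N^{-\beta})$. Make this integral zero by adding to $w$ a nonnegative bump of fixed width and height $O(N^{-\beta})$ in an arc of suitable sign. We now have
$$ev=\Pi w,\qquad N^{-\beta}\le w\lesssim1,\qquad w\text{ is }\nu\text{-regular}.\tag{15}$$

By Assumptions 1 and 3, there is an interval $I_*$ of length $B^{-2}$ on which $u\ge1/(2B)$. By (13), no mass was moved there, so $v\asymp|\Pi|\asymp1$ on $I_*$. Let $\mathcal K=\{k:[k/N,(k+1)/N]\subset I_*\}$. A perturbation (5) adds to $v$ a function supported in $I_*$ whose $m$th derivative is $O(N^m/\log N)$ for all $m\ge0$. It preserves (15) and the critical heights. The regularity arguments below use only (15), so they apply to these perturbations as well.

### A.4 The warp for the linear template

Let $\delta=N^{-L}$. For each $j$, multiply $v$ by $\chi((x-b_j)/\delta)$. Return the mass removed on each side of $b_j$ as a rescaled copy of $\theta$, supported on that side in $\delta\le|x-b_j|\le2\delta$. By (15) this mass is $O(\delta^2)$. The primitive of $ev$ therefore changes by $O(\delta^2)$ uniformly and by $O(\delta^{5/2})$ in $L^2$. Together with (9) and (14), this gives the stated bounds on $\tilde p-p$.

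The new $v$ vanishes near each $b_j$. It is $\nu$-regular because $|x-b_j|^{-1}\lesssim\nu(x)$ when $|x-b_j|\ge\delta$. With $h_j=\tilde p(b_j)$, define
$$\gamma'=\frac{v}{2M|h_{j+1}-h_j|}\quad\text{on }[b_j,b_{j+1}].$$
Then $\tilde p=g_h\circ\gamma$, and $\gamma'$ is $\nu$-regular.

### A.5 The warp for a Morse template

No further modification is needed, and (9) and (14) give the bounds on $\tilde p-p$. Define $\gamma$ on each arc by $\tilde p=g_h\circ\gamma$.

Fix $b=b_j$. We work on the interval around $b$ on which $\tilde p$ has moved at most halfway from $h_j$ to the neighboring heights. These intervals cover the circle, and each stays away from the other critical points. Here $\bar w=w|\Pi|/|x-b|$ is $\nu$-regular, with $N^{-\beta}\lesssim\bar w\lesssim1$. Put
$$G(x)=|\tilde p(x)-h_j|=\int_b^x(t-b)\bar w(t)\,dt,\qquad R(x)=\frac{G(x)}{(x-b)^2}=\int_0^1t\,\bar w(b+t(x-b))\,dt.$$
Then $N^{-\beta}\lesssim R\lesssim1$. We claim that $R$ is $\nu$-regular.

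If $|x-b|\le N^{-L}$, then $\nu\asymp N^L$ between $b$ and $x$. Differentiating under the last integral proves the claim in this range.

Otherwise $|x-b|^{-1}\lesssim\nu(x)$, so $(x-b)^2$ and $|G'|$ are regular at $x$. Consider the interval of length $1/\{\nu(x)\log^CN\}$ from $x$ toward $b$, with $C$ large. Since $1/\nu$ is Lipschitz and $|(\log\bar w)'|\lessapprox\nu$, we have $|G'|\asymp|G'(x)|$ on this interval. Integration gives $|G'(x)|\lessapprox G(x)\nu(x)$. Hence $|G^{(m)}|\lessapprox|G'|\nu^{m-1}\lessapprox G\nu^m$, which proves the claim.

The function $\operatorname{sign}(y-a_j)|g_h(y)-h_j|^{1/2}$ is a smooth increasing diffeomorphism on $(a_{j-1},a_{j+1})$. On the relevant compact range, its inverse $\Psi$ has bounded derivatives and $\Psi'\asymp1$, uniformly in $h$. We have
$$\gamma=\Psi\big((x-b)\sqrt R\big),\qquad\gamma'=\Psi'\big((x-b)\sqrt R\big)\,\frac{\bar w}{2\sqrt R}.$$
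The $m$th derivative of $(x-b)\sqrt R$ is $\lessapprox\nu^m$. Thus every factor of $\gamma'$ is $\nu$-regular, and Lemma 2 is proved. ∎

## Appendix B: Proof of Theorem 3

All the densities below take values in $[1/(2B),2B]$. Squared Hellinger distance, squared $L^2$ distance and Kullback–Leibler divergence are therefore equivalent up to constants. Probability bounds are uniform in $p\in\mathcal P$. Write $\mathbb G(v)=\sum_i\{v(X_i)-Ev(X_i)\}$.

### B.1 The upper bound

This is a standard sieve argument; compare Wong and Shen (1995). Apply Bernstein's inequality on an $n^{-2}$-net of $\mathcal F_J$, using (7). With probability at least $1-1/n$, for all $J\le n$ and $f\in\mathcal F_J$,
$$|\mathbb G(\log(f/p))|\lesssim\|f-p\|_2\sqrt{nJ\log n}+J\log n.$$
On this event,
$$-Cn\|f-p\|_2^2-CJ\log n\le\ell_n(f)-\ell_n(p)\le-cn\|f-p\|_2^2+CJ\log n.$$
For large $n$, the definition of $\hat J$ now gives
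$$\|\hat p_{\hat J}-p\|_2^2\lesssim\min_{J\le n}\Big\{d_J(p)^2+\frac{J\log^2n}n\Big\}.$$
Theorem 2 with $J=\lceil n^{1/(2s+1)}\rceil$ proves (a).

### B.2 The lower bounds

Let $N_0=n^{1/(2s+1)}$, so that $N_0\le n^{1/5}$. Fix $0<\eta<1/100$ and put $J_0=\lceil N_0n^{4\eta}\rceil$. We show that, with probability tending to one,
$$\|\hat p_J-p\|_2^2>N_0/n\qquad\text{for all }J\ge J_0.\tag{16}$$
For $J\le J_0$ we have $\|\hat p_J-p\|_2\ge d_{J_0}(p)$, since the sieves are nested. As $\eta$ is arbitrary, (b) then follows from Theorem 2 and (c) from Theorem 1(a).

To prove (16), we compare the global maximum of the likelihood with its maximum near $p$. Comparisons of this kind are used by Birgé and Massart (1993) and Chatterjee (2014). The two lemmas below together give (16).

**Lemma 4.** *With probability tending to one, for all $J\ge J_0$,*
$$\ell_n(\hat p_J)-\ell_n(p)\ge n^{-\eta}\min(J,n^{1/3}).$$

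*Proof.* Let $N$ be a power of two in $[N_0n^\eta,n^{1/3}]$, and take $\tilde p$ and $\mathcal K$ from Lemma 2. The absolute mean and the variance of $\ell_n(\tilde p)-\ell_n(p)$ are both
$$O(nN^{-2s}\log N)=O(Nn^{-2\eta}).$$
By Chebyshev's inequality, this difference exceeds $-Nn^{-\eta}$ with probability $1-O(1/N)$.

Let $Y_k=\sum_i\phi(NX_i-k)/\tilde p(X_i)$. Each summand has variance $\asymp1/N$ and third absolute central moment $O(1/N)$. Whatever the mean of $Y_k$, the Berry–Esseen theorem gives
$$P\big(|Y_k|\le\sqrt{n/N}\,\log^{-2}n\big)\lesssim\log^{-2}n+\sqrt{N/n}\lesssim\log^{-2}n.$$
By Markov's inequality, with probability $1-O(\log^{-2}n)$, at least half of the $|Y_k|$, $k\in\mathcal K$, exceed this threshold.

Let $f$ be the density (5) with $\xi_k=\operatorname{sign}Y_k$ and $\rho=\sqrt{N/n}\,\log^{-3}n$. This value of $\rho$ is allowed because $N\le n^{1/3}$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
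$$\ell_n(f)-\ell_n(\tilde p)\ge\rho\sum_{k\in\mathcal K}|Y_k|-Cn\rho^2\gtrsim N\log^{-5}n.$$
By (6), for every $J\ge N^{1+\eta}$ there is an element of $\mathcal F_J$ within $1/n$ of $f$ in $\|\cdot\|_\infty$. Its log likelihood differs from that of $f$ by $O(1)$.

A union bound makes these conclusions simultaneous over the $O(\log n)$ values of $N$. Given $J\ge J_0$, choose the largest power of two $N\le\min(J^{1/(1+\eta)},n^{1/3})$. Then $N\ge\frac12n^{-\eta/3}\min(J,n^{1/3})$. Thus $N$ lies in the required range, and the lemma follows. ∎

**Lemma 5.** *With probability tending to one, uniformly over $J\ge J_0$ and $f\in\mathcal F_J$ with $\|f-p\|_2^2\le N_0/n$,*
$$\ell_n(f)-\ell_n(p)\le o(1)\,n^{-\eta}\min(J,n^{1/3}).$$

*Proof.* Put $d=f/p-1$. Then $\ell_n(f)-\ell_n(p)\le\mathbb G(d)$. Since $f$ has $M$ modes, the supremum norm and total variation of $d$ are bounded independently of $J$.

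Bernstein's inequality on a grid of mesh $1/n$ shows that, with probability tending to one,
$$|\mathbb G(1_I)|\lesssim\sqrt{n|I|\log n}+\log n$$
for all intervals $I$. Let $v\ge0$ be continuous, with bounded supremum and total variation. Then $\{v>y\}$ is a union of $m(y)$ intervals, where $\int_0^\infty m(y)\,dy\lesssim1$. Summing over these intervals, integrating in $y$ and applying Cauchy–Schwarz gives
$$|\mathbb G(v)|\lesssim\sqrt{n\|v\|_1\log n}+\log n.\tag{17}$$
The same bound holds for signed $v$, by taking positive and negative parts.

For $J\ge n^{1/3}$, (17) gives
$$\mathbb G(d)\lesssim(nN_0)^{1/4}\sqrt{\log n}\le n^{3/10}\sqrt{\log n}=o(n^{1/3-\eta}).$$

For $J_0\le J<n^{1/3}$, write $d=d_1+d_2$, where $d_1$ is $d$ clipped to $[-\tau,\tau]$ and $\tau=n^{-2\eta}$. Since $\|d_2\|_1\le\|d\|_2^2/\tau$, (17) gives
$$|\mathbb G(d_2)|\lesssim\sqrt{N_0\tau^{-1}\log n}+\log n.$$
Apply Bernstein's inequality on the nets from (7). With probability tending to one, simultaneously for all these $J$ and $f$,
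$$|\mathbb G(d_1)|\lesssim\sqrt{N_0J\log n}+\tau J\log n+1.$$
Since $N_0\le Jn^{-4\eta}$, both bounds are $o(Jn^{-\eta})$. This proves the lemma and completes the proof of Theorem 3. ∎

## References

Arias-Castro, E. and Jiang, H. (2022). Fitting a multi-modal density by dynamic programming. arXiv:2207.11121.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.

Celledoni, E., Glöckner, H., Riseth, J. and Schmeding, A. (2022). Deep neural networks on diffeomorphism groups for optimal shape reparameterization. arXiv:2207.11141.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Cheng, M.-Y., Gasser, T. and Hall, P. (1999). Nonparametric density estimation under unimodality and monotonicity constraints. *J. Comput. Graph. Statist.* 8.

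Dasgupta, S., Pati, D., Jermyn, I. H. and Srivastava, A. (2018). Shape-constrained univariate density estimation. arXiv:1804.01458.

Dasgupta, S., Pati, D., Jermyn, I. H. and Srivastava, A. (2021). Modality-constrained density estimation via deformable templates. *Technometrics* 63.

DeVore, R. A. (1977). Monotone approximation by splines. *SIAM J. Math. Anal.* 8.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13.

Grenander, U. (1956). On the theory of mortality measurement, Part II. *Skand. Aktuarietidskr.* 39.

Price, M., Pati, D. and Ning, N. (2025). Stationary point constrained inference via diffeomorphisms. arXiv:2512.08735.

Tee, T. W. and Trefethen, L. N. (2006). A rational spectral collocation method with adaptively transformed Chebyshev grid points. *SIAM J. Sci. Comput.* 28.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

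Wheeler, M. W., Dunson, D. B. and Herring, A. H. (2017). Bayesian local extremum splines. *Biometrika* 104.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.

Yeon, K. (2025). Deep univariate polynomial and conformal approximation. arXiv:2503.00698.

Yeon, K., Damelin, S. B. and Werman, M. (2026). Exponential convergence of deep composite polynomial approximation for cusp-type functions. arXiv:2512.24523.
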